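# When Hebbian Principal Component Algorithms Converge from Every Initial Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plumbley (1995) proved that the differential equation associated with a class of Hebbian algorithms finds the principal subspace from almost every initial condition, whatever the weight decay term. We determine when this holds for the stochastic algorithms themselves. For bounded independent inputs satisfying a non-degeneracy hypothesis, the answer depends only on distances in a graph recording which principal components can be active together. If an explicit condition on these distances holds, every algorithm in the class converges almost surely from *every* initial condition, provided its weights and decay term stay bounded and its weights do not degenerate. If the condition fails, a vanishing perturbation of Oja's subspace rule converges to a wrong subspace, with high probability, from an open set of initial conditions. For the subspace rule, and for the whole class when the graph is complete, we also find the convergence time from each initial condition, with its sharp constant.

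**Keywords:** Hebbian algorithms, principal subspace, stochastic approximation, degenerate noise, domain of attraction, Oja rule.

## 1 Introduction

Principal component analysis compresses an $N$-dimensional signal $\mathbf x$ by projecting it onto the $M<N$ leading eigenvectors of $\Sigma=E(\mathbf x\mathbf x^T)$. A linear network $\mathbf y=W\mathbf x$ can learn their span, the *principal subspace*, by a Hebbian update

$$W_{n+1}=W_n+\eta_n(\mathbf y_n\mathbf x_n^T-K_nW_n),\qquad \mathbf y_n=W_n\mathbf x_n. \tag{1}$$

The weight decay matrix $K_n$ specifies the algorithm. The *subspace rule* (Williams, 1985; Oja, 1989) takes $K_n=\mathbf y_n\mathbf y_n^T$. Sanger's (1989) rule keeps only the lower triangle of this matrix, and the rule of Oja and Karhunen (1985) also doubles the entries below the diagonal.

Let $P=W^T(WW^T)^{-1}W$ project onto the row space of $W$, and let $P^*$ project onto the principal subspace. Averaging (1) gives an ordinary differential equation (o.d.e.) from which $K$ has disappeared:

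$$dP/dt=(I-P)\Sigma P+P\Sigma(I-P). \tag{2}$$

Assuming that $W$ does not degenerate, Plumbley (1995, Theorem 5.2) showed that the *principal subspace information*

$$I'=\tfrac12\log\det(WP^*W^T)-\tfrac12\log\det(WW^T) \tag{3}$$

is a Lyapunov function for (2). Hence $P\to P^*$ whenever $I'$ is initially finite, which is the case almost everywhere.

Flows of this kind are now well understood (Yan, Helmke & Moore, 1994; Chen, Hua & Yan, 1998; Liu & Liu, 2022; Tsuzuki & Ohki, 2025). For stochastic algorithms, near-optimal rates from a random start are known when the weights are orthonormalized at each step (Allen-Zhu & Li, 2017; Huang, Niles-Weed & Ward, 2021; Pham, Rinaldo & Sarkar, 2026), and for Oja's single neuron (Chou & Wang, 2020). These results each concern one algorithm.

The closest results for arbitrary starts are the theorems on avoidance of traps (Pemantle, 1990; Brandière & Duflo, 1996; Raimond & Tarrès, 2023), which have been applied to principal component analysis (Brandière, 1998). They require noise that acts directly in an unstable direction. Qiu, Ma, Milzarek and Zhang (2026) replace such excitation by a pathwise stable manifold argument. For the time taken to leave a saddle, Li, Wang, Liu and Zhang (2017) gave a heuristic diffusion analysis with $M=1$, and Chen, Yang, Wang and Zhao (2018) treated $M>1$ one phase at a time. The logarithmic time scale goes back to Kifer (1981).

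In this article we return to the whole class (1), with no smoothness assumption on $K_n$ and no assumption of direct excitation. Under the hypotheses of sections 2 and 3 we obtain

- a) the trajectory of $I'$ and the sharp convergence time from each initial condition, in two broad cases (section 4);
- b) almost sure convergence of the subspace rule from every initial condition (section 5); and
- c) a necessary and sufficient condition on the input for the whole class to converge (section 5).

The last is our main result. It shows that, for the algorithms themselves, Plumbley's conclusion either strengthens from "almost everywhere" to "everywhere" or is false. The longer proofs are in the Appendix.

## 2 From the Differential Equation to the Algorithm

The inputs $\mathbf x_0,\mathbf x_1,\dots$ are independent, identically distributed and bounded. As in Plumbley (1995), $\Sigma$ has eigenvalues $\lambda_1>\dots>\lambda_N>0$. We work in its eigenbasis, write $x_1,\dots,x_N$ for the coordinates of an input, and put $g=\min_i(\lambda_i-\lambda_{i+1})$. The matrix $W_0$ is deterministic and of full rank. We allow $K_n$ to be any measurable function of $W_0,\mathbf x_0,\dots,\mathbf x_n$.

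Put $t_n=\sum_{l<n}\eta_l$. A deterministic sequence of positive steps is *admissible* if

$$\eta_n\log n\to0,\qquad 0\le \eta_{n+1}^{-1}-\eta_n^{-1}\le g/N\quad\text{for all large }n. \tag{4}$$

This includes $\alpha(n+n_0)^{-\gamma}$ for $0<\gamma<1$, and $\alpha/(n+n_0)$ for $\alpha\ge N/g$.

A run is *regular* if $\|W_n\|$, $\|(W_nW_n^T)^{-1}\|$ and $\|K_n\|$ are bounded in $n$. This is the counterpart of Plumbley's standing assumption. The following discrete version of his Theorem 2.1 supplies it for the subspace and Oja–Karhunen rules.

**Theorem 2.1** *Suppose that $K_n+K_n^T=2\mathbf y_n\mathbf y_n^T$, that $\|K_n\|\le\kappa(1+|\mathbf y_n|^2)$, and that $b^{-1}I\le W_0W_0^T\le bI$ with $b\ge2$. There is $c_0>0$, depending only on $b$, $\kappa$ and the input bound, such that $(2b)^{-1}I\le W_nW_n^T\le2bI$ whenever $\sum_{l<n}\eta_l^2\le c_0$. For the subspace rule, $\sup_l\eta_l\le c_0$ suffices.*

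*Proof* See Appendix.

For a set $S$ of $M$ indices, let $P_S$ be the corresponding coordinate projection. Thus $P^*=P_{S^*}$ with $S^*=\{1,\dots,M\}$. The standard o.d.e. method gives the following.

**Lemma 2.2** *With admissible steps, almost surely on regular runs, $P_n$ converges to some $P_S$.*

*Proof* See Appendix.

The question is which $S$ can occur. We call an algorithm *aligned* if $K_n\mathbf y_n$ is always a scalar multiple of $\mathbf y_n$, as it is for the subspace rule.

## 3 Coupling Graphs and Local Coordinates

### 3.1 The Coupling Graph

The *coupling graph* $\mathcal G$ has vertices $1,\dots,N$, with an edge between $i\ne j$ when $\Pr(x_ix_j\ne0)>0$. Let $d(i,j)$ be the graph distance. From now on we assume:

**(H)** *$\mathcal G$ is connected, and the random variables $x_ix_j$, indexed by its edges, are linearly independent.*

If the input has a density, or independent zero-mean coordinates, then (H) holds and $\mathcal G$ is complete. Sparse inputs give other graphs.

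### 3.2 Local Coordinates

Fix $S$, and let $V$ consist of the columns of $W$ indexed by $S$. When $V$ is invertible, listing those columns first gives $W=V[\,I\;\;\xi^T]$. The entries $\xi_{ja}$, for $j\notin S$ and $a\in S$, are the usual Riccati coordinates of $P$, and they vanish at $P_S$. Define

$$p_a=x_a+\sum_{i\notin S}\xi_{ia}x_i,\qquad \nu_j=x_j-\sum_{b\in S}\xi_{jb}x_b,$$

so that $\mathbf y=Vp$.

**Lemma 3.1** *Suppose that $\|V\|,\|V^{-1}\|,\|K\|\le\kappa$, that all $|\xi_{ja}|\le1$, and that $\eta$ is small in terms of $\kappa$. One step of (1) changes $\xi_{ja}$ by*

$$\eta\,\nu_j\left[(1+O(\eta))p_a+\eta(V^{-1}K\mathbf y)_a+O(\eta^2|p|)\right]. \tag{5}$$

*For an aligned algorithm the bracket is $(1+O(\eta))p_a$. For fixed $\xi$, we have $E(\nu_jp_a)=(\lambda_j-\lambda_a)\xi_{ja}$.*

*Proof* With $z=V^{-1}(I-\eta K)^{-1}\mathbf y$, the new weight matrix is $(I-\eta K)V([\,I\;\;\xi^T]+\eta z\mathbf x^T)$. The new value of $\xi^T$ is therefore

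$$(I+\eta z\mathbf x_S^T)^{-1}(\xi^T+\eta z\mathbf x_{S^c}^T)=\xi^T+\frac{\eta\,z\nu^T}{1+\eta\,\mathbf x_S\cdot z}.$$

Expanding $z$ gives (5). In the aligned case $z$ is a scalar multiple $(1+O(\eta))p$ of $p$. The expectation follows because $\Sigma$ is diagonal. **QED.**

Accordingly, we call the pair $(j,a)$ *unstable* if $j<a$. Every $S\ne S^*$ has an unstable pair.

Noise may reach a coordinate only through other coordinates. To record this we assign weights, as in the theory of hypoelliptic operators (Hörmander, 1967). Put $\delta_j=\min_{b\in S}d(j,b)$ and

$$w_1(j,a)=\min\{d(j,a),\delta_j+1\},\quad w_2(j,a)=\min\{d(j,a),\delta_j+2\},\quad w_\infty(j,a)=d(j,a).$$

Given one of these functions $w$, the variable $\xi_{ja}$ has weight $w(j,a)$, and weights add over the factors of a monomial.

**Lemma 3.2** *For each of the three choices of $w$, almost surely every monomial in $\xi$ occurring in $\nu_jp_a$ has weight at least $w(j,a)-1\ge\delta_j-1$.*

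*Proof* The terms are $x_jx_a$, $x_jx_i\xi_{ia}$, $-x_bx_a\xi_{jb}$ and $-x_bx_i\xi_{jb}\xi_{ia}$. Each vanishes unless its two input indices are equal or adjacent. The first therefore requires $w(j,a)=1$. For the next two, note that $w$ changes by at most one when an argument moves along an edge. The last has weight at least $\delta_j+1$, which suffices for $w_1$ and $w_2$. For $w_\infty$, use $d(j,a)\le d(j,b)+1+d(i,a)$. **QED.**

## 4 Growth of the Principal Subspace Information

We begin with two cases in which $K_n$ does not affect even the leading term of the convergence time. In this section we suppose that **the algorithm is aligned or $\mathcal G$ is complete**.

Fix $W_0$, use a constant step $\eta$, and let $\eta\to0$ with

$$t=\eta n\to\infty,\qquad t=O(\log(1/\eta)). \tag{6}$$

We assume that, with probability tending to one, the three norms defining regularity stay below a fixed constant up to step $n$. Since $n\eta^2\to0$, this is automatic for the algorithms of Theorem 2.1.

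A *move* replaces one element of an $M$-set by a neighbour in $\mathcal G$ outside the set. The *height* $h(T)$ is the least number of moves needed to reach $T$ from a set of columns on which $W_0$ is nonsingular. Write

$$\Lambda_T=\sum_{i\in T}\lambda_i,\qquad \mu_k=\max_{h(T)\le k}\Lambda_T,\qquad h^*=h(S^*),\qquad\Lambda^*=\Lambda_{S^*}.$$

Plumbley's domain of attraction is the case $h^*=0$. Elsewhere $I'$ starts at $-\infty$.

**Lemma 4.1** *Up to an error which is bounded in probability,*

$$I'(P_n)=\min_{0\le k\le h^*}\left\{(\Lambda^*-\mu_k)\,t-\frac{h^*-k}{2}\log\frac1\eta\right\}.$$

*Proof* See Appendix.

**Theorem 4.2** *Let*

$$\tau(W_0)=\max_{0\le k<h^*}\frac{h^*-k}{2(\Lambda^*-\mu_k)},$$

*with $\tau=0$ if $h^*=0$. If $t-\tau\log(1/\eta)\to+\infty$, then $P_n\to P^*$ in probability. If $t-\tau\log(1/\eta)\to-\infty$, then the operator norm $\|P_n-P^*\|$ tends to $1$ in probability. Moreover,*

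$$\max_{W_0}\tau(W_0)=\max_{j\le M<a}\frac{d(j,a)}{2(\lambda_j-\lambda_a)}. \tag{7}$$

*Proof* See Appendix.

Convergence thus occurs abruptly, within $O(1/\eta)$ steps of step $\tau\eta^{-1}\log(1/\eta)$. For a complete graph, (7) equals $1/(2(\lambda_M-\lambda_{M+1}))$.

## 5 Shielded Subspaces

In general, the second-order term in (5) can compete with the noise. Informally, noise gives $\xi_{ja}$ a size of order $\eta^{d(j,a)/2}$, while the weight decay can shift it by order $\eta^{(\delta_j+1)/2}$. This suggests a definition.

A set $S\ne S^*$ is **shielded** if

$$d(j,a)\ge\delta_j+2\qquad\text{for all }a\in S,\ j\notin S\text{ with }j<a. \tag{8}$$

**Lemma 5.1** *Let the steps be admissible and $S\ne S^*$. If $S$ is not shielded, or if the algorithm is aligned, then the probability that the run is regular and $P_n\to P_S$ is zero.*

*Proof* See Appendix.

When some unstable pair has $d(j,a)=1$ and the steps are square summable, this follows from the classical theorems on traps. The delicate case is $d(j,a)=\delta_j+1$, where noise and weight decay have the same order. There we use a discrete Cameron–Martin shift of the input distribution, which amplifies the effect of the noise more than that of the weight decay.

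One further unit of distance reverses the conclusion.

**Lemma 5.2** *Let $S$ be shielded, and let $\eta_n=\alpha/(n+n_0)$ with $\alpha\ge N/g$. For all large $n_0$ there are a nonempty open set $\mathcal U$ of initial matrices and a rule*

$$K_n=\mathbf y_n\mathbf y_n^T+\Omega_n(W_n,\mathbf x_n),\qquad \Omega_n^T=-\Omega_n,\qquad\|\Omega_n\|\le\eta_n^{1/10}, \tag{9}$$

*such that every run from $\mathcal U$ is regular, and $\inf_{W_0\in\mathcal U}\Pr(P_n\to P_S)\to1$ as $n_0\to\infty$.*

*Proof* See Appendix.

The rule (9) has the same limiting o.d.e. as the subspace rule, and almost every point of $\mathcal U$ lies in Plumbley's domain of attraction. The two lemmas give our main theorem.

**Theorem 5.3** *Under (H), the following are equivalent.*

1. *No set is shielded.*
2. *For every algorithm (1), all admissible steps and **every** full-rank $W_0$, we have $P_n\to P^*$ almost surely on regular runs.*
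3. *For every algorithm (1) and all admissible steps, the same conclusion holds for Lebesgue-**almost every** $W_0$.*

*For aligned algorithms the conclusion of statement 2 holds whether or not a set is shielded.*

*Proof* Lemmas 2.2 and 5.1 show that 1 implies 2, and also give the last assertion. Clearly 2 implies 3. Lemma 5.2 shows that 3 implies 1. **QED.**

By Theorem 2.1, regularity is automatic for the subspace rule when $\sup\eta_n\le c_0$, and for the Oja–Karhunen rule when $\sum\eta_n^2\le c_0$. For Sanger's rule it remains a hypothesis here.

No set is shielded if $M=1$, since then $d(j,a)=\delta_j$. Nor is any set shielded if $d(i,i+1)\le2$ for all $i$, since every $S\ne S^*$ has an unstable pair $(i,i+1)$. In particular, shielding requires $N\ge4$.

## 6 An Illustrative Example

Take $N=4$, $M=2$ and $\Sigma=\operatorname{diag}(4,3,2,1)$. Given a path through the four indices, form an input by choosing one of its three edges uniformly. At each endpoint $i$ of that edge put $x_i=\pm(3\lambda_i/\deg i)^{1/2}$, with independent fair signs, and set the other coordinates to zero. This input has covariance $\Sigma$ and satisfies (H), with the path as its coupling graph. We compare two paths with the input having independent coordinates $\pm\sqrt{\lambda_i}$.

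| Coupling graph | Shielded set | Whole class converges | Largest $\tau$, subspace rule |
|---|---|---|---|
| complete | none | yes | $1/2$ |
| 2–4–1–3 | none | yes | $3/2$ |
| 2–1–4–3 | $\{1,3\}$ | no | $3/2$ |

On either path, only the vertices 2 and 3 are at distance three. The only candidate for shielding is therefore $S=\{1,3\}$, whose sole unstable pair is $(2,3)$. We have $\delta_2=2$ on the first path and $\delta_2=1$ on the second. All three inputs lead to the same o.d.e., so no analysis of (2) can distinguish them.

## 7 Conclusions

The weight decay cancels from the o.d.e. for the subspace, but it survives at second order in the algorithm. Under (H), it can change the limit precisely when some set satisfies (8). When no set does, the whole class converges from every initial condition on regular runs. For aligned rules, or a complete coupling graph, the principal subspace information follows an explicit piecewise linear path up to a bounded error, and this determines the convergence time.

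Our results assume bounded inputs, distinct eigenvalues and (H), and we have not tracked how the error constants depend on dimension. The rule in Lemma 5.2 is designed using the input distribution. It marks the limit of any theorem about the whole class, and does not suggest that the standard rules fail.

## References

Allen-Zhu, Z. & Li, Y. (2017). First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. *FOCS*. arXiv:1607.07837.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68.

Brandière, O. (1998). Some pathological traps for stochastic approximation. *SIAM Journal on Control and Optimization*, **36**, 1293–1314.

Brandière, O. & Duflo, M. (1996). Les algorithmes stochastiques contournent-ils les pièges ? *Annales de l'I.H.P. Probabilités et Statistiques*, **32**, 395–427.

Carbery, A. & Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, **8**, 233–248.

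Chen, M., Yang, L., Wang, M. & Zhao, T. (2018). Dimensionality reduction for stationary time series via stochastic nonconvex optimization. arXiv:1803.02312.

Chen, T., Hua, Y. & Yan, W.-Y. (1998). Global convergence of Oja's subspace algorithm for principal component extraction. *IEEE Transactions on Neural Networks*, **9**, 58–67.

Chou, C.-N. & Wang, M. B. (2020). ODE-inspired analysis for the biological version of Oja's rule in solving streaming PCA. *COLT*. arXiv:1911.02363.

Hörmander, L. (1967). Hypoelliptic second order differential equations. *Acta Mathematica*, **119**, 147–171.

Huang, D., Niles-Weed, J. & Ward, R. (2021). Streaming k-PCA: efficient guarantees for Oja's algorithm, beyond rank-one updates. arXiv:2102.03646.

Kifer, Y. (1981). The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. *Israel Journal of Mathematics*, **40**, 74–96.

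Li, C. J., Wang, M., Liu, H. & Zhang, T. (2017). Diffusion approximations for online principal component estimation and global convergence. *NIPS*. arXiv:1808.09645.

Liu, J.-G. & Liu, Z. (2022). Convergence of Oja's online principal component flow. arXiv:2202.11308.

Mossel, E., O'Donnell, R. & Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, **171**, 295–341.

Oja, E. (1989). Neural networks, principal components, and subspaces. *International Journal of Neural Systems*, **1**, 61–68.

Oja, E. & Karhunen, J. (1985). On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. *Journal of Mathematical Analysis and Applications*, **106**, 69–84.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, **18**, 698–712.

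Pham, T., Rinaldo, A. & Sarkar, P. (2026). Streaming PCA: averaging from a geometric perspective. arXiv:2609.23332.

Plumbley, M. D. (1995). Lyapunov functions for convergence of principal component algorithms. *Neural Networks*, **8**, 11–23.

Qiu, J., Ma, B., Milzarek, A. & Zhang, J. (2026). Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001.

Raimond, O. & Tarrès, P. (2023). Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.

Sanger, T. D. (1989). Optimal unsupervised learning in a single-layer linear feedforward neural network. *Neural Networks*, **2**, 459–473.

Tsuzuki, D. & Ohki, K. (2025). Global convergence of Oja's component flow for general square matrices and its applications. arXiv:2510.00801.

Williams, R. J. (1985). *Feature discovery through error-correction learning*. ICS Report 8501, University of California, San Diego.

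Yan, W.-Y., Helmke, U. & Moore, J. B. (1994). Global analysis of Oja's flow for neural networks. *IEEE Transactions on Neural Networks*, **5**, 674–683.

## A Appendix: Proofs of Theorems

### A.1 Preliminaries

Write $\mathcal F_n=\sigma(\mathbf x_0,\dots,\mathbf x_{n-1})$, $\epsilon_n=\sqrt{\eta_n}$ and $\|Y\|_2=(EY^2)^{1/2}$. Positive constants $C,c$ may change from line to line. Once the inequalities in (4) hold, $\eta_l/\eta_{l+1}\le1+g\eta_l/N$, so

$$\epsilon_l^q\le\epsilon_n^q\,e^{g(t_n-t_l)/2}\qquad(l\le n,\ 0\le q\le N). \tag{10}$$

We use three known results.

**(F1)** (Azuma–Hoeffding, with stopping.) If martingale differences satisfy $|d_l|\le b_l$ with $b_l$ predictable, then for $u,v>0$,

$$\Pr\Big(\sup_n\Big|\sum_{l\le n}d_l\Big|>u\sqrt v,\ \sum_lb_l^2\le v\Big)\le2e^{-u^2/2}.$$

**(F2)** (Benaïm, 1999, sections 4–6.) Let a smooth vector field $F$ leave a compact submanifold of Euclidean space invariant. Suppose that on this manifold it has finitely many zeros and a continuous function strictly increasing along nonconstant orbits. Let a sequence in the manifold satisfy $z_{n+1}=z_n+\eta_n(F(z_n)+u_n)$, with $\eta_n\to0$ and $t_n\to\infty$. If, for every $T$,

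$$\sup_{n:\,0\le t_n-t_m\le T}\Big|\sum_{l=m}^{n-1}\eta_lu_l\Big|\to0\quad\text{as }m\to\infty,$$

then $z_n$ converges to a zero of $F$.

For the third, let $X_e(l)$ be the product $x_ix_j$ for the edge $e=\{i,j\}$ at step $l$. Consider a finite sum of distinct terms

$$Y=\sum c(l_1,e_1,\dots,l_k,e_k)\,X_{e_1}(l_1)\cdots X_{e_k}(l_k),\qquad l_1<\dots<l_k,\quad 0\le k\le q.$$

The $X_e(l)$ have mean zero, so terms with different sets of times are orthogonal. For a fixed set of times, the covariance is a tensor power of the covariance of the edge products, which is positive definite by (H). Thus

$$\|Y\|_2^2\asymp\text{the sum of the squared coefficients}. \tag{11}$$

**(F3)** If, for each $l$, the terms involving step $l$ have combined $L^2$ norm at most $\iota\|Y\|_2$, and $Y\not\equiv0$, then

$$\Pr(|Y|\le u\|Y\|_2)\le C(u^{1/q}+u^{-3}\iota),\qquad 0<u<1,$$

where $C$ depends only on $q$ and the input law. Indeed, normalize $\|Y\|_2=1$. The invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010) applies to the bounded edge-product vectors after orthonormalization. It says that replacing them by Gaussian vectors with the same covariance changes $E\Psi(Y)$ by at most $C\iota\sup|\Psi'''|$. In the Gaussian case, $\Pr(|Y|\le2u)\le Cu^{1/q}$ by Carbery and Wright (2001). Take $\Psi$ to be a smooth cutoff between $[-u,u]$ and $[-2u,2u]$.

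### A.2 Proof of Theorem 2.1

Put $G=W_nW_n^T$, $G^+=W_{n+1}W_{n+1}^T$ and $R=I-\eta K$. Using $K+K^T=2\mathbf y\mathbf y^T$, for any real $u$ we have

$$G^+-uI=R(G-uI)R^T+2\eta(1-u)\mathbf y\mathbf y^T+\eta^2\left(uKK^T-K\mathbf y\mathbf y^T-\mathbf y\mathbf y^TK^T+|\mathbf x|^2\mathbf y\mathbf y^T\right).$$

While $G\le2bI$ and $0\le u\le2b$, the last term has norm at most $C\eta^2$. So a lower bound $G\ge uI$ with $u\le1$, or an upper bound $G\le uI$ with $u\ge1$, deteriorates by at most $C\eta^2$ in one step. Induction gives the first claim.

For the subspace rule, the last two terms sum to

$$\eta\left[2(1-u)+\eta\big((u-2)|\mathbf y|^2+|\mathbf x|^2\big)\right]\mathbf y\mathbf y^T.$$

For $u=b^{\pm1}$ and small $\eta$, the bracket has the sign of $1-u$. Both initial bounds are therefore preserved. **QED.**

### A.3 Proof of Lemma 2.2

On a regular run, Taylor expansion of $W\mapsto P$ gives

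$$P_{n+1}=P_n+\eta_n\left[(I-P_n)\mathbf x_n\mathbf x_n^TP_n+P_n\mathbf x_n\mathbf x_n^T(I-P_n)\right]+O(\eta_n^2).$$

The bracket is the right side of (2) plus a bounded martingale difference. By (F1), the weighted noise sums in (F2) exceed $u$ with probability at most $C\exp(-cu^2/(T\eta_m))$. This is summable in $m$ by (4), so these sums tend to zero almost surely. The remainders contribute $O(T\eta_m)$.

The zeros of (2) are the $P_S$, and $\operatorname{Tr}(P\Sigma)$ strictly increases along other orbits (Plumbley, 1995, Theorem 2.2 and Lemma 4.1). Now apply (F2). **QED.**

### A.4 Proof of Lemma 4.1

*A recursion for the minors.* While the regularity bounds hold, (1) can be written

$$W_{l+1}=(I-\eta K)W_l(I+\eta\,\mathbf q\mathbf x^T),\qquad W_l\mathbf q=(I-\eta K)^{-1}\mathbf y,\qquad\mathbf q=\mathbf x+O(\eta).$$

In the aligned case we take $\mathbf q$ to be a scalar multiple of $\mathbf x$. Let $\omega_T(l)$ be the minor of $W_l$ on the columns $T$, divided by the common factor $\prod_{i<l}\det(I-\eta K_i)$. Since $\mathbf q\mathbf x^T$ has rank at most one, multilinearity gives

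$$\omega_T(l+1)=e^{\eta\Lambda_T}\omega_T+\eta\sum_{j\in T,\,i\notin T}\pm x_ix_j\,\omega_{T-j+i}+\eta\Big(\sum_{j\in T}x_j^2-\Lambda_T\Big)\omega_T+\eta^2\varrho_T. \tag{12}$$

In both cases under consideration, $|\varrho_T|\le C\sum_{T'}|\omega_{T'}|$, where $T'$ ranges over sets at most one move from $T$. From the first failure of the regularity bounds we continue (12) with $\varrho=0$. This affects only an event of vanishing probability. By the Cauchy–Binet formula, $e^{I'}=|\omega_{S^*}|/|\omega|$.

*The leading part.* Put $\epsilon=\sqrt\eta$ and $\mu_{-1}=-\infty$, and define

$$\phi_k(t)=\max_{i\ge k}\epsilon^ie^{\mu_it}.$$

Let $v(0)=\omega(0)$, and let $v$ obey (12) with only the first term and the terms with $h(T-j+i)=h(T)-1$ retained. If $h(T)=k$, then

$$v_T(n)=\eta^k\sum_{T_0,\dots,T_k=T}\ \sum_{l_1<\dots<l_k<n}\pm\,\omega_{T_0}(0)\prod_{i=1}^kX_{e_i}(l_i)\prod_{i=0}^ke^{\eta\Lambda_{T_i}(l_{i+1}-l_i-1)}.$$

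Here $h(T_i)=i$, the move from $T_{i-1}$ to $T_i$ uses the edge $e_i$, and $l_0=-1$, $l_{k+1}=n$. The edge sequence and $T$ determine the path, so (11) applies. It gives

$$\|v_T(n)\|_2\le C(1+t)^{k/2}\epsilon^ke^{\max(\Lambda_T,\mu_{k-1})t}. \tag{13}$$

Call $T$ a *record* if $\Lambda_T=\mu_k>\mu_{k-1}$. If $T$ is not a record, (13) is $o(\phi_0(t))$ under (6). This is because either its exponent is smaller than $\mu_k$, or $\mu_k=\mu_{k-1}$ and we gain a factor $\epsilon$.

For a record with $k\ge1$, the coefficients are at most $C\eta^ke^{\mu_kt}e^{-c\eta l_k}$ in absolute value, and at least $c\eta^ke^{\mu_kt}$ when $\eta l_k\le1$. Hence $\|v_T(n)\|_2\asymp\epsilon^ke^{\mu_kt}$, and (F3) applies with $\iota=O(\epsilon)$. It follows that

$$|v_T(n)|/(\epsilon^ke^{\mu_kt})\ \text{ and its reciprocal are bounded in probability.} \tag{14}$$

For a record with $k=0$, (14) is immediate.

*The error.* Let $a_k$ be the maximum of $\|\omega_T(l)-v_T(l)\|_2/\phi_k(\eta l)$ over $l\le n$ and $h(T)=k$, with $a_{-1}=0$. Let $b$ be the maximum of $\|\omega_T(l)\|_2/\phi_{h(T)}(\eta l)$ over $l\le n$ and all $T$. We have

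$$\phi_{k+1}\le\phi_k,\qquad\epsilon\phi_{k-1}\le\phi_k,\qquad e^{\mu_k(t-u)}\phi_k(u)\le\phi_k(t)\quad(u\le t).$$

The error at height $k$ is driven by martingale terms containing errors at height $k-1$, martingale terms containing $\omega$ at heights $k$ and $k+1$, and the remainder. Variation of constants and orthogonality of martingale differences bound these three contributions to give

$$a_k\le C\left(\sqrt t\,a_{k-1}+\epsilon\sqrt t\,b+\epsilon t\,b\right).$$

By (13), $b\le\max_ka_k+C(1+t)^C$. Under (6) these inequalities imply $\max_ka_k\le C\epsilon(1+t)^C\to0$.

The maximum defining $\phi_0(t)$ is attained at the height of a record. Also $S^*$ is a record, and $\phi_{h^*}(t)=\epsilon^{h^*}e^{\Lambda^*t}$. So, up to errors bounded in probability,

$$\log|\omega(n)|=\log\phi_0(t),\qquad\log|\omega_{S^*}(n)|=h^*\log\epsilon+\Lambda^*t.$$

Subtracting proves the lemma. **QED.**

### A.5 Proof of Theorem 4.2

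Suppose that $t-\tau\log(1/\eta)\to+\infty$. Then $\epsilon^ke^{\mu_kt}=o(\epsilon^{h^*}e^{\Lambda^*t})$ for all $k<h^*$, and the only record of height at least $h^*$ is $S^*$. The estimates of section A.4 give $e^{I'}\to1$ in probability. If instead $t-\tau\log(1/\eta)\to-\infty$, Lemma 4.1 gives $e^{I'}\to0$. Both claims follow, since $e^{I'}$ is the product of the cosines of the principal angles, and $\|P-P^*\|$ is the sine of the largest.

Let $\tau^*$ be the right side of (7). Any set $T$ can be changed to $T-a+j$ in at most $d(j,a)$ moves. To do so, take a shortest path from $a$ to $j$, move the last element of $T$ on this path to $j$, and fill the resulting vacancy from $a$ by induction.

Pairing $T\setminus S^*$ with $S^*\setminus T$ now shows that $S^*$ is at most $2\tau^*(\Lambda^*-\Lambda_T)$ moves from $T$. Choosing $T$ to attain $\mu_k$ gives $h^*-k\le2\tau^*(\Lambda^*-\mu_k)$, so $\tau(W_0)\le\tau^*$.

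Finally, let $(j,a)$ attain $\tau^*$ and start at $P_T$ with $T=S^*-j+a$. Each move changes $\sum_{i\in T}d(i,j)$ by at most one, so $h^*\ge d(j,a)$. The term $k=0$ then gives $\tau(W_0)\ge\tau^*$. **QED.**

### A.6 Proof of Lemma 5.1

Take $w=w_\infty$ in the aligned case and $w=w_1$ otherwise. In either case there is an unstable pair $\pi^*=(j^*,a^*)$ with $w(\pi^*)=d(j^*,a^*)=:D$.

Fix $\kappa$, and then a large $m_0$. Let $\mathcal E$ be the event that, for all $n\ge m_0$, we have $\|V_n\|,\|V_n^{-1}\|,\|K_n\|\le\kappa$ and all $|\xi_{ja}(n)|\le1$. Countably many such events cover the regular runs converging to $P_S$, so it suffices to prove $\Pr(\mathcal E)=0$. Suppose otherwise.

For $\pi=(j,a)$ put $\gamma_\pi=\lambda_j-\lambda_a$, so that $|\gamma_\pi|\ge g$. On $\mathcal E$, Lemma 3.1 gives

$$\xi_\pi(l+1)=(1+\eta_l\gamma_\pi)\xi_\pi(l)+\eta_l\zeta_\pi(l)+\eta_l^2\varrho_\pi(l), \tag{15}$$

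where $\zeta_\pi=\nu_jp_a-\gamma_\pi\xi_\pi$ is a martingale difference. We set $\zeta_\pi(l)=0$ when $\xi(l)$ is undefined or outside the unit cube.

By Lemma 3.2, $|\zeta_\pi|$ is at most a constant times a sum of absolute monomials of weight at least $w(\pi)-1$. The same holds for $|\varrho_\pi|$ with weight at least $w(\pi)-2$. Indeed, $|\varrho_\pi|\le C|\nu_jp_a|$ in the aligned case. In the other case $|\varrho_\pi|\le C\max_b|\nu_jp_b|$ and $\delta_j-1\ge w_1(\pi)-2$.

*Step 1: a change of measure.* Choose a shortest path $a^*=u_0,\dots,u_D=j^*$. By (H), there is a linear combination $\psi(\mathbf x)$ of edge products for which the symmetric matrix $H=E(\psi(\mathbf x)\mathbf x\mathbf x^T)$ satisfies

$$H_{u_{k-1}u_k}=\begin{cases}-1,&u_k\in S,\\+1,&u_k\notin S,\end{cases}$$

and has zero off-diagonal entries away from the edges of this path. The function $\psi$ is bounded and has mean zero.

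Let $\theta\ge1$, and take $m\ge m_0$ so large that $\theta^2\epsilon_m\le1$ and $\theta\epsilon_m\sup|\psi|\le1/2$. Let $m'$ be the first index with $t_{m'}\ge t_m+1$. Define a probability measure $Q$ by the density

$$L=\prod_{m\le l<m'}\big(1+\theta\epsilon_m\psi(\mathbf x_l)\big).$$

By (10), $m'-m\le C/\eta_m$, so $EL^2\le e^{C\theta^2}$. Under $Q$ the inputs remain independent. For $m\le l<m'$, the variable $\zeta_\pi(l)$ acquires conditional mean $\theta\epsilon_mZ_\pi(\xi(l))$, where

$$Z_{ja}(\xi)=H_{ja}+\sum_{i\notin S}H_{ji}\xi_{ia}-\sum_{b\in S}\xi_{jb}H_{ba}-\sum_{b\in S,\,i\notin S}\xi_{jb}H_{bi}\xi_{ia}. \tag{16}$$

Both $Z_\pi$ and the recentred $\zeta_\pi$ satisfy the same monomial bound as $\zeta_\pi$.

*Step 2: upper bounds.* Write $Y\prec s$ if, for every $r\ge1$, we have $E_Q(|Y|^r1_{\mathcal E})\le C_rs^r$, uniformly in $\theta$, $m$ and the time indices. These bounds can be added by Minkowski's inequality and multiplied by Hölder's inequality. Also, a martingale $Y$ with predictable increment bounds $b_l$ satisfies

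$$Q(\mathcal E,\ \sup|Y|>u^2s)\le2e^{-u^2/2}+Q\Big(\mathcal E,\ \sum b_l^2>u^2s^2\Big)$$

by (F1). So $\sum b_l^2\prec s^2$ implies $\sup|Y|\prec s$.

Put $s_n=\min(1,\theta\epsilon_n)$. We claim that

$$\xi_\pi(n)\prec s_n^{w(\pi)}\qquad(n\ge m_0). \tag{17}$$

If $\gamma_\pi<0$, solve (15) forwards from $m_0$. The initial term is $O(e^{-gt_n})=O(s_n^N)$ by (10). If $\gamma_\pi>0$, solve it backwards from infinity. There is no terminal term, because $\xi$ is bounded on $\mathcal E$.

In either case the forcing at step $l$ is multiplied by a deterministic factor $\Phi_{nl}$. Its absolute value is at most $Ce^{-g(t_n-t_l)}$ in the first case and $Ce^{-g(t_l-t_n)/2}$ in the second. By (10) and monotonicity of $s_l$,

$$\sum_l\eta_l|\Phi_{nl}|s_l^q\le Cs_n^q,\qquad\sum_l\eta_l\Phi_{nl}^2s_l^{2q}\le Cs_n^{2q}\qquad(0\le q\le N). \tag{18}$$

Suppose that $\xi_\pi(l)\prec s_l^{\min(k,w(\pi))}$ for all $\pi$ and $l$, as is true for $k=0$. Fix $\pi$ and put $q=\min(k+1,w(\pi))$. Then the predictable bound for the martingale difference is $\prec s_l^{q-1}$. The added conditional mean is $\prec s_l^q$, and so is $\eta_l\varrho_\pi(l)$. Since $\eta_l\le s_l^2$, (18) gives $\xi_\pi(n)\prec s_n^q$. Induction proves (17).

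For $l\ge m$ we have $\epsilon_l=s_l/\theta$. The martingale and remainder contributions from these steps are therefore smaller than (17) by a factor $1/\theta$. There is no added mean from step $m'$ onwards, so the backward solution for the unstable pair gives

$$\xi_{\pi^*}(m')\prec\theta^{-1}s_m^D. \tag{19}$$

*Step 3: the state at step $m$.* Step 2 also applies to the original measure, with $\psi=0$ and $\theta=1$. Hence there is $C_1$, independent of $m$ and $\theta$, such that

$$A_m=\{|\xi_\pi(m)|\le C_1\epsilon_m^{w(\pi)}\text{ for all }\pi\}\in\mathcal F_m$$

satisfies $\Pr(\mathcal E\cap A_m)\ge\Pr(\mathcal E)/2$. The density $L$ is independent of $\mathcal F_m$ and has mean one. For fixed $\theta$, therefore,

$$Q(\mathcal E\cap A_m)-\Pr(\mathcal E\cap A_m)=E\big[(L-1)1_{A_m}(1_{\mathcal E}-\Pr(\mathcal E\mid\mathcal F_m))\big]\to0 \tag{20}$$

as $m\to\infty$, by Cauchy–Schwarz and martingale convergence.

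*Step 4: a lower bound.* Every pair $(u_k,u_i)$ with $u_k\notin S$ and $u_i\in S$ has weight $|k-i|$. This is immediate for $w_\infty$. For $w_1$, we have $\delta_{u_k}\ge\delta_{j^*}-(D-k)\ge k-1$ for every $k$. Thus only $u_0$ and $u_1$ can lie in $S$, and $|k-i|\le\delta_{u_k}+1$.

Call such a pair *forward* if $k>i$. For a forward pair $\pi=(u_k,u_i)$, let $Z_\pi^0$ be the part of (16) of weight $k-i-1$. By our choice of signs, it is the sum of the following terms:

- $1$, if $k=i+1$;
- $\xi_{u_{k-1}u_i}$, if $u_{k-1}\notin S$;
- $\xi_{u_ku_{i+1}}$, if $u_{i+1}\in S$;
- $\xi_{u_ku_{r+1}}\xi_{u_ru_i}$, for each $i<r<k-1$ with $u_r\notin S$ and $u_{r+1}\in S$.

At least one term occurs, and all the variables are forward pairs of smaller weight. By induction on weight, the solution of

$$df_\pi/dt=\gamma_\pi f_\pi+Z^0_\pi(f),\qquad f(0)=0,$$

is strictly positive for $t>0$. Let $f_\pi[n]$ be its Euler approximation with steps $\eta_m,\eta_{m+1},\dots$ and $f[m]=0$. For large $m$ it is bounded on $m\le n\le m'$, and $f_{\pi^*}[m']\ge c>0$.

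Now interpret $\prec$ on $\mathcal E\cap A_m$. Solving (15) forwards from $m$ gives, for forward pairs,

$$\xi_\pi(n)-s_m^{w(\pi)}f_\pi[n]\prec\theta^{-1}s_m^{w(\pi)}\qquad(m\le n\le m').$$

To see this, use induction on weight. The initial value has the stated bound on $A_m$, as do the martingale and remainder sums by Step 2. The terms in $Z_\pi-Z_\pi^0$ gain a factor $s_m\le1/\theta$ by (17). The error in $Z_\pi^0$ is covered by the induction hypothesis.

Taking $\pi=\pi^*$ and $n=m'$, and comparing with (19), we find $c\,Q(\mathcal E\cap A_m)\le C/\theta$. Letting $m\to\infty$ and using (20) gives $\Pr(\mathcal E)\le C/\theta$. Since $\theta$ is arbitrary, this is a contradiction. **QED.**

### A.7 Proof of Lemma 5.2

*Step 1: the rule.* Use $w=w_2$, and call $\delta_i$ the *level* of the index $i$, so that $S$ is level zero. For $k\ge1$ and $a\in S$ put

$$J_{ka}=\{j:\delta_j=k,\ d(j,a)\ge k+2\},\qquad\Xi_{ka}=(\xi_{ja})_{j\in J_{ka}},$$

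ignoring empty sets. All entries of $\Xi_{ka}$ have weight $k+2$. Since $S$ is shielded, every unstable pair belongs to one of these vectors.

Let $\chi_k(\mathbf x)$ indicate that $|x_i|\ge c_1$ for some $i$ at level $k-1$. For small $c_1>0$, each matrix

$$\Gamma_{ka}=E\big(\chi_k(\mathbf x)\,\mathbf x_{J_{ka}}\mathbf x_{J_{ka}}^T\big)$$

is positive definite. Indeed, a null vector $u$ of its limit as $c_1\downarrow0$ would satisfy $\sum_ju_jx_ix_j=0$ almost surely for every $i$ at level $k-1$. Every $j\in J_{ka}$ has a neighbour at that level, so (H) forces $u=0$.

Fix $\beta$ with $\beta\Gamma_{ka}\ge(\lambda_1+g)I$ for all $k,a$, and set

$$r_a=-\frac\beta{\eta_n}\sum_k\chi_k(\mathbf x)\,\mathbf x_{J_{ka}}\cdot\Xi_{ka},\qquad\mathbf v=Vr,\qquad\Omega_n=\frac{\mathbf v\mathbf y^T-\mathbf y\mathbf v^T}{|\mathbf y|^2}.$$

We use this value when $V$ is invertible and $0<|\mathbf v|\le\eta_n^{1/10}|\mathbf y|$, and otherwise put $\Omega_n=0$. Then (9) holds. Call a step a *miss* if $|\mathbf v|>\eta_n^{1/10}|\mathbf y|$.

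Let $\mathcal U$ be the set where $\frac12I<W_0W_0^T<2I$, $V_0$ is invertible, and $|\xi_\pi(0)|<\epsilon_0^{w(\pi)}$ for all $\pi$. It is open and nonempty. For large $n_0$, Theorem 2.1 makes every run from $\mathcal U$ regular, with uniform bounds.

*Step 2: a stable recursion.* Divide the coordinates into *blocks*: the vectors $\Xi_{ka}$, and the remaining single entries. Put $\sigma=1/(8N)$ and $s_n=\epsilon_n^{1-\sigma}$. Let $n_*$ be the first $n$ at which some block $\Xi$, of weight $w$, has $|\Xi(n)|>s_n^w$. If $n_*=\infty$ then $P_n\to P_S$, so it suffices to show $\Pr(n_*<\infty)\to0$.

Before $n_*$, Lemma 3.1 applies. Except at a miss, $V^{-1}K\mathbf y$ equals $r$ plus a bounded multiple of $p$. At a miss, $r$ is absent. By Lemma 3.2, the increment (5) is thus

$$\eta\nu_jp_a+\eta^2\nu_jr_a1_{\text{no miss}}+O(\eta s^{w(j,a)+1}).$$

The nonzero coordinates of an input almost surely form a clique of $\mathcal G$. So at most one value of $k$ contributes to $r$, and the input is then supported on levels $k-1$ and $k$. Moreover, $\eta r=O(s^{k+2})$ and $\nu_j-x_j=O(s^{\delta_j})$. It follows that

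$$\eta\nu_jr_a=-\beta\chi_{\delta_j}(\mathbf x)\,x_j\,\mathbf x_{J_{\delta_ja}}\cdot\Xi_{\delta_ja}+O(s^{\delta_j+3}).$$

For an entry outside the vectors $\Xi_{ka}$, this whole expression is $O(s^{w(j,a)+1})$, and the pair is stable. Consequently, for $l<n_*$ every block obeys

$$\Xi(l+1)=(I+\eta_lB)\Xi(l)+\eta_l\zeta_l+O\big(\eta_ls_l^w(s_l+1_{\text{miss at }l})\big). \tag{21}$$

Here $\zeta_l$ is a martingale difference bounded by $Cs_l^{w-1}$. The matrix $B$ is $\operatorname{diag}(\lambda_j-\lambda_a)-\beta\Gamma_{ka}$ for the block $\Xi_{ka}$, and $\lambda_j-\lambda_a$ for the other blocks. It is symmetric, with $B\le-gI$.

Let $\mathcal T=\sum_{l<n_*}\eta_l1_{\text{miss at }l}$. Variation of constants and (10) give, for $n\le n_*$,

$$|\Xi(n)|/s_n^w\le C(\epsilon_0^\sigma+s_0+\mathcal T)+|\mathcal M_n|/s_n^w,$$

where $\mathcal M_n$ is the weighted sum of the differences $\eta_l\zeta_l1_{l<n_*}$. Their squared bounds sum to at most $C\eta_n^\sigma s_n^{2w}$. By (F1),

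$$\sum_n\Pr(|\mathcal M_n|>s_n^w/2)\le C\sum_n\exp(-c\eta_n^{-\sigma})\to0\qquad(n_0\to\infty).$$

It remains to show that $E\mathcal T\to0$, uniformly on $\mathcal U$.

*Step 3: misses are rare.* Fix $0<\Delta<1$. We show that

$$\Pr(\text{miss at }l,\ l<n_*)\le C_\Delta\,\epsilon_l^\sigma\qquad\text{whenever }t_l\ge\Delta. \tag{22}$$

Write $\epsilon=\epsilon_l$ and $s=s_l$. Condition on $\mathbf x_l=\bar{\mathbf x}$, which is independent of the past, and let $k$ be its contributing level. If there is none, no miss occurs. Before $n_*$ we have $|r|\le C\epsilon^{-2}s^{k+2}\le C\epsilon^{k-1/8}$, so a miss implies $|p|\le\epsilon^{k-1/2}$. This is impossible for $k=1$, since then $|p|\ge c_1-Cs$.

For $k\ge2$, choose $i_0$ at level $k-1$ with $|\bar x_{i_0}|\ge c_1$, and $b\in S$ with $d(i_0,b)=k-1$. Call $i$ *tight* if $d(i,b)=\delta_i$. Then

$$p_b=\sum_{i\text{ tight},\ \delta_i=k-1}\bar x_i\,\xi_{ib}(l)+O(s^k).$$

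Let $m$ be the last index with $t_l-t_m\ge\Delta$, and condition also on $\mathcal F_m$, with $m<n_*$. Put $v_b\equiv1$. For tight $i\notin S$, start from $v_i(m)=\xi_{ib}(m)$ and define

$$v_i(n+1)=\big(1+\eta_n(\lambda_i-\lambda_b)\big)v_i(n)+\eta_n\sum_{i'}X_{\{i,i'\}}(n)\,v_{i'}(n),$$

where $i'$ ranges over the tight neighbours of $i$ at level $\delta_i-1$.

This retains exactly the noise terms of weight $\delta_i-1$ in the recursion for $\xi_{ib}$. It omits martingale increments of size $O(\eta_ns^{\delta_i})$ and other increments of size $O(\eta_ns^{\delta_i+1})$. Induction on the level, with all sums stopped at $n_*$, gives

$$\|(\xi_{ib}(n)-v_i(n))1_{n\le n_*}\|_2\le Cs^{\delta_i+1}\qquad(m\le n\le l).$$

Let $Y=\sum\bar x_iv_i(l)$, summed over tight $i$ at level $k-1$. By Chebyshev's inequality, outside an event of probability $C\epsilon^{3/4}$, a miss at $l<n_*$ implies $|Y|\le3\epsilon^{k-1/2}$.

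The variable $Y$ has the form required for (F3), with degree $k-1$. Its terms of top degree correspond to shortest paths from $b$, and these have distinct edge sequences. Keeping only one path to $i_0$ in (11) gives $\|Y\|_2\ge c_\Delta\epsilon^{k-1}$. The terms involving any one step have combined norm at most $C\epsilon^2s^{k-2}$, so $\iota\le C_\Delta\epsilon^{7/8}$. Applying (F3) with $q=N$ and $u=\epsilon^{1/8}$ proves (22).

Finally,

$$E\mathcal T\le\Delta+\eta_0+C_\Delta\sum_l\eta_l^{1+\sigma/2}.$$

Let $n_0\to\infty$, and then $\Delta\to0$. **QED.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $P_S$, $P^*$ | Coordinate projection; principal projection |
| $I'$ | Principal subspace information |
| $\eta_n$, $\epsilon_n$, $t_n$ | Step size; its square root; accumulated time |
| $g$ | Smallest gap between eigenvalues of $\Sigma$ |
| $\mathcal G$, $d$, $\delta_j$ | Coupling graph; graph distance; distance from $j$ to $S$ |
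| $\xi_{ja}$, $w(j,a)$ | Local coordinate near $P_S$; its weight |
| $h(T)$, $\mu_k$ | Height of $T$; largest eigenvalue sum at height at most $k$ |
| $\tau(W_0)$ | Convergence time in units of $\eta^{-1}\log(1/\eta)$ steps |
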